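# From Online to Non-i.i.d. Batch Learning by One Pigeonhole Step

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tao and Lu (KDD 2020) showed that any online classification algorithm can be converted, as a black box, into a batch algorithm that competes with every hypothesis $h$ on an arbitrary sample set. If $h$ errs on $m$ samples, and the online algorithm makes at most $M_h$ mistakes on any ordering of the others, the output errs on at most $(m+1)(2M_h+1)$ samples. Their proof passes through three nested algorithms and a search for the unknown $M_h$. We give a proof consisting of one parameter-free loop and one use of the pigeonhole principle. It needs no lemmas and yields the sharper bound $(m+1)(M_h+1)-1$.

**KEYWORDS:** Online-to-Batch Conversion; Mistake Bounds; Simple Proofs

## 1 INTRODUCTION

An online learner sees its samples one by one, and is judged by how often it predicts wrongly along the way. A batch learner sees them together, and is judged by the single hypothesis it delivers. Classical methods for turning the former into the latter rely on the samples being independent. Tao and Lu [8] asked what can be done without independence, and answered with conversions whose empirical error is provably small on *any* sample set that suits the online learner.

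Their development culminates in a theorem that compares the output with all hypotheses at once. The comparison with a hypothesis $h$ involves two numbers: how many samples $h$ gets wrong, and how many mistakes the learner can make on the remaining samples. The conversion knows neither. The proof in [8] therefore begins with a basic algorithm, wraps it in a restarting scheme that assumes a bound on the second number, and wraps that in a search for the bound.

This paper shows that nothing has to be guessed. Many copies of the learner take turns collecting samples that they mis-predict, and a copy that finds none retires and gives its samples back. The number of copies falls one at a time, so at some moment it exceeds the number of errors of $h$ by exactly one. Counting the collected samples at that moment is the whole proof.

Section 2 states the theorem, and Section 3 discusses earlier work. Section 4 contains the algorithm and the proof. Section 5 derives the other guarantees of [8], and Section 6 concludes.

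## 2 PROBLEM FORMALIZATION

### 2.1 The learner and its mistake bounds

Let $\mathbb{H}$ be a set of *hypotheses*, each a function from an instance space $\mathcal{X}$ to a label space $\mathcal{Y}$. A deterministic online algorithm $\mathscr{A}$ starts from a fixed state and always holds a hypothesis in $\mathbb{H}$. When *fed* a pair $(x,y)$, it makes a *mistake* if its hypothesis mis-predicts the pair, that is, does not map $x$ to $y$. It may then update its state.

The input is an arbitrary collection $S$ of $n\ge 1$ instance-label pairs. Repeated pairs count as distinct elements. For $h\in\mathbb{H}$, write

$$S(h)=\{(x,y)\in S \mid h(x)=y\},\qquad m(h)=|S\setminus S(h)|.$$

The *empirical error* of $h$ is $\widehat{\mathrm{err}}_S(h)=m(h)/n$.

**Definition 1** ([8]). *The **worst-permutation mistake bound** $M(R)$ of a collection $R$ is the largest number of mistakes that a fresh copy of $\mathscr{A}$ makes on an ordering of $R$. Set $M=M(S)$ and $M_h=M(S(h))$.*

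### 2.2 The theorem to be proved

A *conversion* is a deterministic algorithm that receives $S$ and black-box access to $\mathscr{A}$, is told no mistake bound, and returns a hypothesis $g\in\mathbb{H}$. Its running time must be polynomial in $n$ and $T$, where $T$ bounds the time to initialize $\mathscr{A}$, to evaluate its hypothesis on an instance, or to feed it a pair.

Theorem 3 of [8] asserts, with its Algorithm III as the witness, that a conversion can guarantee

$$\widehat{\mathrm{err}}_S(g)\;\le\;\min_{h\in\mathbb{H}}\Big(\widehat{\mathrm{err}}_S(h)+\frac1n\Big)(2M_h+1). \tag{1}$$

We prove (1) for every $\mathscr{A}$ and every $S$, using a different and simpler conversion. Some change of witness is unavoidable, although a small one would do: Algorithm III as printed can violate (1) when $M_h=0$ (Appendix A).

## 3 RELATED WORK

**The existing proof.** The only earlier proof of (1) that we know of is the one in [8]. It has three layers.

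- *Algorithm I* scans the samples repeatedly, feeding them to $\mathscr{A}$ and deleting each one that causes a mistake. It stops after a scan with no mistakes.
- *Algorithm III-weak* takes a threshold $Z$. It aborts Algorithm I after $Z+1$ deletions and restarts it on the surviving samples, until some run ends normally. If $Z\ge M_h$, each aborted run deletes an error of $h$. This bounds the number of runs (Lemma 1 of [8]) and hence the number of deletions (Corollary 2 of [8]).
- *Algorithm III* tries $Z=2,4,\dots,2^{\lceil\log_2 n\rceil}$ and keeps the best result. Rounding $M_h$ up to a power of two gives the factor 2 in (1).

Tao and Lu remark that trying every $Z$ removes the factor 2 at a higher running time. The sharper constant is thus not our main point. We also keep their key observation that a run of more than $M_h$ mistakes on distinct samples must involve an error of $h$.

**Related ideas.** Driving a learner with counterexamples is standard in the mistake-bound and equivalence-query models [2, 6]. Retaining the best hypothesis encountered is familiar from Gallant's pocket algorithm [4]. Agarwal, Har-Peled, and Yu [1] handle outliers in shape fitting by extracting more disjoint subsets than there are outliers. Kaplan et al. [5] obtain private prediction from many copies of an online learner, with each sample retained by only one copy. Treating the survivors equally while dropping them one at a time resembles the successive-rejects schedule for bandits [3].

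What we add is the rule that a stuck copy retires and releases its samples, which lets one execution serve every possible number of errors. The proof uses no result from any of these works.

## 4 A PIGEONHOLE SOLUTION

Each copy of $\mathscr{A}$ owns a *pile*, consisting of the pairs it has been fed. A pair of $S$ that is in no pile is *free*.

```
Algorithm Piles
1. start n + 1 copies of A, each with an empty pile
2. while some copy remains do
3.     pick a remaining copy with the smallest pile
4.     if its hypothesis mis-predicts some free pair then
           feed that pair to the copy, and put the pair on its pile
5.     else retire the copy: record its hypothesis, and free its pile
6. return the recorded hypothesis with the fewest errors on S
```

All ties may be broken arbitrarily. The test at Line 4 only evaluates a hypothesis and does not change the copy. The loop ends because Line 4 can feed at most $n$ pairs before the next retirement.

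**Theorem 1.** *For every $h\in\mathbb{H}$, the output $g$ of Algorithm Piles satisfies*

$$m(g)\;\le\;M_h+m(h)\,(M_h+1).$$

*Proof.* Let $m=m(h)\le n$. Consider the moment when exactly $m+1$ copies remain and one of them is about to retire. Its hypothesis is correct on all free pairs, so $m(g)$ is at most the total size of the $m+1$ piles.

The piles are disjoint and $h$ errs on only $m$ pairs, so some pile $P$ lies inside $S(h)$. The owner of $P$ has been fed a prefix of an ordering of $S(h)$ and has erred on every pair, so $|P|\le M_h$. Only a smallest pile ever grows, so each of the other $m$ piles has at most $|P|+1\le M_h+1$ pairs. □

The bound equals $(m(h)+1)(M_h+1)-1$. Dividing by $n$ gives (1), with $M_h+1$ in place of $2M_h+1$.

**Remark 1 (polynomial time).** Each turn of the loop takes $O(Tn)$ time, and the termination argument already bounds the number of turns by $(n+1)^2$. More precisely, the copy that retires when $k$ copies remain has the smallest of $k$ disjoint piles, so it was fed at most $\min\{M,\lfloor n/k\rfloor\}$ pairs. Summing over $k$ gives $O(n\log(M+2))$ turns and $O(Tn^2\log(M+2))$ time. For $M\ge1$, this is within the $O(Tn^2M)$ that the estimates in [8] give for Algorithm III.

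**Remark 2 (one physical copy).** It is enough to store the piles and the best hypothesis recorded so far. The copy picked at Line 3 can be rebuilt by feeding its pile, in order, to a fresh instance of $\mathscr{A}$. A turn still takes $O(Tn)$ time.

**Remark 3 (what has disappeared).** The proof in [8] fixes the *length* of the mistake sequences and bounds their *number*, so it has to search for the right length. We fix their number and bound their length. The right number needs no search, because a countdown from $n+1$ cannot skip it. This removes the threshold, the aborts and restarts, the intermediate guarantee for a known bound, and the doubling and rounding.

**Example.** Let the instances be vectors of norm at most 1 and the labels be $\pm1$. *Perceptron*, started from the zero vector, makes at most $1/\gamma^2$ mistakes on any sequence for which some unit vector $\boldsymbol{w}$ satisfies $y(\boldsymbol{w}\cdot\boldsymbol{x})\ge\gamma>0$ throughout [7]. Hence, if a linear classifier errs on $m$ pairs of $S$ and has margin $\gamma$ on the rest, Algorithm Piles finds a linear classifier with at most $m+(m+1)/\gamma^2$ errors.

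## 5 RECOVERING THE OTHER GUARANTEES

### 5.1 The competitive ratio

Let $h^*\in\mathbb{H}$ have the fewest errors on $S$, and put $\mu=\max\{m(h^*),1\}$. The *competitive ratio* of $g$ is $\max\{m(g),1\}/\mu$. A ratio of $2M_{h^*}+1$ is stated in [8] as a consequence of (1). When $m(h^*)\ge 1$, however, dividing (1) by $\mu/n$ leaves an extra factor of $1+1/\mu$. Theorem 1 does give the stated ratio.

**Corollary 1.** *The output of Algorithm Piles has competitive ratio at most $(1+1/\mu)M_{h^*}+1\le 2M_{h^*}+1$.*

*Proof.* By Theorem 1, $\max\{m(g),1\}\le M_{h^*}+\mu(M_{h^*}+1)$. Divide by $\mu$. □

### 5.2 The unconditional bounds

The next two statements are the guarantees of Theorems 1 and 2 of [8]. The arguments are essentially those of Tao and Lu. We include them to show that the same loop serves all three theorems.

**Corollary 2.** *The output of Algorithm Piles has empirical error at most $M/n$.*

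*Proof.* The last copy to retire errs only on pairs in its own pile. It made a mistake when fed each of them, so there are at most $M$. □

For this bound alone, Line 1 may start a single copy. The loop then has at most $M+1$ turns and amounts to Algorithm I.

Following [8], call $\mathscr{A}$ *$(M_0,M_1)$-bounded*, for a number $M_0\ge0$ and a non-negative function $M_1$, if

$$M(R)\le M_0+\sum_{(x,y)\in R}M_1(x,y)$$

for every finite collection $R$ of pairs allowed by the learning problem, repetitions included.

**Corollary 3.** *Let $\phi\ge1$ be an integer, and let $S'$ contain $\phi$ duplicates of each element of $S$. If $\mathscr{A}$ is $(M_0,M_1)$-bounded, the output $g$ of Algorithm Piles on $S'$ satisfies*

$$\widehat{\mathrm{err}}_S(g)\le\frac1n\Big(\frac{M_0}{\phi}+\sum_{(x,y)\in S}M_1(x,y)\Big).$$

*Proof.* The hypothesis $g$ errs on $\phi\cdot m(g)$ elements of $S'$. By Corollary 2, this number is at most $M(S')\le M_0+\phi\sum_{(x,y)\in S}M_1(x,y)$. Divide by $\phi n$. □

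## 6 CONCLUSIONS

The conversion theorem of Tao and Lu reduces to the fact that $m$ errors cannot touch $m+1$ disjoint piles. Keeping the piles balanced turns this fact into an error bound, and retiring the copies one at a time makes the bound hold for all hypotheses together. The resulting conversion is deterministic, has no parameters, uses the online algorithm as a black box, and runs in polynomial time.

## REFERENCES

[1] Pankaj K. Agarwal, Sariel Har-Peled, and Hai Yu. 2008. Robust Shape Fitting via Peeling and Grating Coresets. *Discrete & Computational Geometry* 39 (2008), 38–58.

[2] Dana Angluin. 1988. Queries and Concept Learning. *Machine Learning* 2, 4 (1988), 319–342.

[3] Jean-Yves Audibert, Sébastien Bubeck, and Rémi Munos. 2010. Best Arm Identification in Multi-Armed Bandits. In *COLT*. 41–53.

[4] Stephen I. Gallant. 1990. Perceptron-Based Learning Algorithms. *IEEE Trans. Neural Networks* 1, 2 (1990), 179–191.

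[5] Haim Kaplan, Yishay Mansour, Shay Moran, Kobbi Nissim, and Uri Stemmer. 2023. On Differentially Private Online Predictions. arXiv:2302.14099.

[6] Nick Littlestone. 1988. Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm. *Machine Learning* 2, 4 (1988), 285–318.

[7] Albert B. J. Novikoff. 1962. On Convergence Proofs on Perceptrons. In *Symposium on the Mathematical Theory of Automata*, Vol. 12. 615–622.

[8] Yufei Tao and Shangqi Lu. 2020. From Online to Non-i.i.d. Batch Learning. In *KDD*. https://doi.org/10.1145/3394486.3403075

## APPENDIX

## A THE BOUNDARY CASE $M_h=0$

The proof in [8] needs a tried threshold with $M_h\le Z\le 2M_h$, and there is none when $M_h=0$. The following instance shows that Algorithm III can then miss (1). It plays no role in our proof.

Let $S$ consist of the instances $1,2,3,4$, all labeled $+1$. Let $\mathbb{H}=\{h,f\}$, where $h$ errs exactly on 1 and 4, and $f$ always predicts $-1$. Let $\mathscr{A}$ start with $h$ and switch permanently to $f$ at its first mistake. Then $m(h)=2$ and $M_h=0$, so (1) promises empirical error at most $3/4$.

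Algorithm I permits any scanning order, so take the increasing one. Algorithm III tries two thresholds.

- With $Z=2$, the first run deletes $1,2,3$ and is aborted. The second run errs on 4, deletes it, and ends normally with $f$.
- With $Z=4$, the first run deletes all four pairs and ends normally with $f$.

The output is therefore $f$, whose empirical error is 1. Also trying $Z=0$ repairs Algorithm III. Theorem 1 needs no separate case.
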